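# Exact Minimax Risk of a Matrix Latent Decomposition Model in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matrix latent decomposition model, each subject contributes a noisy low-rank network whose eigenvalues are random and whose eigenvectors are scattered around population patterns. We determine the exact minimax risk for the span of these patterns when the number of nodes $n$ and the number of networks $N$ tend to infinity at any relative speed. The rank is fixed, the noise is Gaussian orthogonal, and the other parameters are known. In two critical scalings of the concentrations, the risk is given by the maximizer, when unique, of a variational problem involving one network. When outlying eigenvalues may occur, we solve this problem for $N\ll n$ and $N\gg n$ under a nondegeneracy condition, and for $N\asymp n$ when the outliers also have disjoint ranges. When all eigenvalues stay strictly below the spectral threshold, we make it explicit at every speed. In that case the patterns can be recovered from networks that individually look like pure noise, and the sharp threshold for $N\gg n$ depends on the fluctuations of the bulk spectra.

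**Mathematics Subject Classification.** 62C20, 62H25, 60B20.

*Keywords and phrases:* Hierarchical model, network populations, Stiefel manifold, minimax risk, phase transition.

## 1. Introduction

A study of brain connectivity produces one network per subject. The subjects share patterns of interaction, but each expresses them with its own shape and strength. The model of [15] describes this by giving each network random eigenvalues, and random eigenvectors centered on population patterns. Mantoux, Durrleman and Allassonnière [16] proved that it is identifiable, that its MAP estimator is consistent, and that a restricted version is asymptotically normal. These results hold for a fixed number of nodes. They do not say how many subjects are needed when the networks are large.

We answer this question with exact constants. Let $\rho_j$ be the correlation between the $j$-th eigenvector of a subject and the $j$-th pattern, and let $\lambda_j$ be the associated random eigenvalue. The noise is normalized so that $\lambda_j$ creates an outlier in the spectrum when $|\lambda_j|>1$. The table gives the largest fraction of the squared norm of pattern $j$ that an estimated subspace can capture, when $n,N\to\infty$ and $G$ converges.

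| | $N\ll n$ | $N\gg n$ |
|---|---|---|
| Outliers allowed, nondegenerate eigenvalues (Theorem 4.1) | $\frac{G}{1+G}$, with $G=N\rho_j^2\,\mathbb E(1-\lambda_j^{-2})_+$ | $(1-\frac1G)_+$, with $G=Nn\rho_j^4\,\gamma_j$ |
| Eigenvalues in a compact subset of $(-1,1)$ (Theorem 5.1) | $(1-\frac1G)_+$, with $G=N\rho_j^4\,\mathbb E\frac{\lambda_j^2}{1-\lambda_j^2}$ | $(1-\frac1G)_+$, with $G=N\rho_j^4\,\mathcal I_j(0)$ |

The constant $\gamma_j$ equals $\mathbb E(1-\lambda_j^{-2})_+^2$ when the outliers have disjoint ranges. The constant $\mathcal I_j(0)$ comes from a Gaussian sequence model that describes the fluctuations of the spectrum. Both theorems also treat $N\asymp n$, under an additional condition stated there.

Thus a population reveals its patterns even when no single network shows a signal. For $N\gg n$, losing the outliers multiplies the required number of subjects by a factor of order $n$. In that regime the spectrum of a network holds only a bounded amount of information on its eigenvalues, yet this information changes the threshold at leading order.

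The rank is fixed throughout, and the concentrations, the noise level and the law of the eigenvalues are known. The optimal estimator is a Bayes estimator, and we make no claim about its computational cost.

### Notations

- $\mathcal V_{np}$ is the set of $n\times p$ matrices with orthonormal columns, and $[\mathrm dX]$ is its uniform law. The columns of $X,M,B$ are $x_j,m_j,b_j$.
- $\|\cdot\|$ is the Euclidean or operator norm. The index $F$ denotes the Frobenius norm or product.
- $\preceq$ is the positive semidefinite order, and $\mathcal Q=\{Q:0\preceq Q\preceq I_p\}$.
- $P_E$ is the orthogonal projector onto a subspace $E$, and $M_\perp=M-P_EM$.
- $C$ denotes constants that do not depend on $n$ or $N$.

## 2. The spectral decomposition model in high dimension

### 2.1. Model definition

We observe independent copies $A_1,\dots,A_N$ of
$$A=X\,\mathrm{Diag}(\lambda)\,X^\top+W,\tag{2.1}$$
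where $X,\lambda,W$ are independent.

- $X\in\mathcal V_{np}$ has the von Mises-Fisher density $\mathcal C^{-1}\exp\langle MS,X\rangle_F$. Here $S=\mathrm{Diag}(s_1,\dots,s_p)$ is positive, and $M\in\mathcal V_{np}$ is the unknown matrix of patterns.
- $\lambda\in\mathbb R^p$ has a fixed law. It is Gaussian in [16].
- $W$ is symmetric, with density proportional to $\exp(-n\|W\|_F^2/4)$. This is the likelihood of [16] with $\sigma_\varepsilon^2=2/n$.

Set
$$\rho_j=s_j/n,\quad \beta_j=n\rho_j^2,\quad \rho=\max_j\rho_j,\quad \beta=n\rho^2,\quad \sigma=\min(1,\sqrt\beta),\quad \iota=n/N .$$
We let $n,N\to\infty$ with $p$ fixed and $N/n\to\alpha\in[0,\infty]$. We use one of two scalings, for *visible* and *hidden* signals, with $a_j\in(0,\infty)$:

- **(V)** $\frac Nn\min(\beta_j,\beta_j^2)\to a_j$ for each $j$.
- **(H)** $N\rho_j^4\to a_j$ for each $j$, and $\max_j|\lambda_j|\le\lambda_0$ almost surely for a constant $\lambda_0<1$.

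In both cases the $\rho_j$ have the same order and tend to zero.

An estimator is a possibly randomized orthogonal projector $\hat P$ of rank $p$. The *Bayes estimator* projects onto the $p$ leading eigenvectors of $\mathbb E[MM^\top\mid A_1,\dots,A_N]$, computed for uniform $M$, with ties broken uniformly.

**Definition 2.1.** A vector $q^*\in[0,1]^p$ is the *optimal overlap* if, for uniform $M$:

1. every estimator satisfies $M^\top\hat PM\preceq\mathrm{Diag}(q^*)+o_{\mathbb P}(1)I_p$;
2. the Bayes estimator satisfies $M^\top\hat PM\to\mathrm{Diag}(q^*)$ in probability.

The Bayes estimator is equivariant, so it has constant risk and is minimax. The optimal overlap therefore determines the minimax risk:
$$\inf_{\hat P}\ \sup_{M\in\mathcal V_{np}}\mathbb E_M\|\hat P-MM^\top\|_F^2\longrightarrow2\sum_{j=1}^p(1-q_j^*).$$

### 2.2. Motivation: populations of networks

Much of the theory of multiple networks assumes that all subjects have exactly the same eigenspace or communities [1, 2, 13]. Subject-specific communities are allowed in [8], which studies error exponents for consistent recovery. Exact thresholds are known for a fixed number of networks with correlated spikes of prescribed strengths [11, 25, 26].

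In (2.1) the number of networks grows, and each has its own eigenvectors and unknown eigenvalues. There are about $Nnp$ latent coordinates, far more than the $np$ coordinates of interest. To our knowledge, the exact risk was not known in this setting.

### 2.3. Conditional distribution

Let $P_M$ be the law of $A$, and let $P_0$ be its law when $X$ is uniform. Then $P_0=\int P_M[\mathrm dM]$, and
$$L(A,M)=\frac{\mathrm dP_M}{\mathrm dP_0}(A)=\mathcal C^{-1}\,\mathbb E_0\big[e^{\langle MS,X\rangle_F}\mid A\big].$$
For fixed $n$, the function $\log L$ is bounded and has bounded derivatives in $M$. This justifies the differentiations below. We have $L(OAO^\top,OM)=L(A,M)$ for orthogonal $O$, and $L$ is even in each column of $M$. By the Fisher identity, the derivative of $\log L$ in a tangent direction $v$ is $\langle g,v\rangle_F$, where
$$g=\mathbb E[X\mid A,M]\,S .$$

In this subsection, $\langle\cdot\rangle$ denotes expectation given $(A,\lambda,M)$. The conditional density of $X$ is proportional to
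$$\exp\Big(\frac n2\sum_j\lambda_jx_j^\top Ax_j+\sum_js_jm_j^\top x_j\Big).\tag{2.2}$$
Hence any function $F$ that is odd in $x_j$ satisfies
$$\langle F\rangle=\langle Ft_j\rangle,\qquad t_j=\tanh(s_jm_j^\top x_j).\tag{2.3}$$
Under (H), fix $\epsilon_0>0$ with $\lambda_0\epsilon_0<(1-\lambda_0)^2$. For $|l|\le\lambda_0$, set $\mathcal R(l)=((1+l^2)I-lA)^{-1}$ if $\|A\|\le2+\epsilon_0$, and $\mathcal R(l)=0$ otherwise. Then $\|\mathcal R(l)\|\le C$.

**Lemma 2.2.** *Assume (V) or (H).*

1. *For every $r$, $M^\top X=\mathrm{Diag}(\rho_j)+o(\rho)+O_{L^r}(n^{-1/2})$, and both $t_j$ and $\langle x_j\rangle$ are $O_{L^r}(\sigma)$. The Kullback-Leibler divergence of the law of $X$ from the uniform law is at most $C\beta$.*
2. $((1+\lambda_j^2)I-\lambda_jA)\langle x_j\rangle=O_{\mathbb P}(\rho)$.
3. *Under (H), $\langle x_j\rangle=\rho_j\mathcal R(\lambda_j)m_j+o_{L^4}(\rho)$.*
4. $(\mathbb E\|g\|_F^4)^{1/2}\le Cn\iota$.

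*Proof.* The facts (A1)–(A6) used here and later are listed in Appendix A.

1. By (A2), $c=M^\top X$ has density proportional to $e^{\langle S,c\rangle_F}\det(I-c^\top c)^{(n-2p-1)/2}$. It is $(n-2p-1)$-strongly log-concave, since every term of $-\log\det(I-c^\top c)=\sum_{r\ge1}\mathrm{Tr}[(c^\top c)^r]/r$ is convex. Its mode is $\mathrm{Diag}(\rho_j(1+o(1)))$. This gives the first estimate and the bound on $t_j$, and (2.3) gives the bound on $\langle x_j\rangle$. As $\mathcal C\ge1$, the divergence is at most $\sum_js_j\mathbb E[m_j^\top x_j\,t_j]\le C\beta$.

2. Given the other columns, $x_j$ ranges over a sphere of dimension $n-p$, with tangent projector $I-XX^\top$. Integrate by parts on this sphere in (2.2), and use $Ax_j=\lambda_jx_j+Wx_j$. For a smooth function $\phi$ of $x_j$, this gives
$$((1+\lambda_j^2)I-\lambda_jA)\langle\phi x_j\rangle=\big\langle(I-XX^\top)(\rho_j\phi\,m_j+n^{-1}\nabla\phi)\big\rangle-\langle\phi X\zeta_j\rangle,\tag{2.4}$$
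where $\zeta_j=X^\top(\lambda_jW-\frac pnI)x_j$. Given $\lambda$, $\zeta_j=O_{L^r}((1+|\lambda_j|)n^{-1/2})$. The vector $X\zeta_j$ is odd in $x_j$, because $W=A-X\mathrm{Diag}(\lambda)X^\top$ is even. Take $\phi=1$, apply (2.3), and note that $n^{-1/2}\sigma\le\rho$.

3. The event $\|A\|>2+\epsilon_0$ is exponentially unlikely by (A5). Since $\sigma\le\rho\sqrt n$, it contributes $o_{L^4}(\rho)$. Outside this event, take $\phi=v^\top x_j$ in (2.4) for unit vectors $v$. This gives $\|\langle x_jx_j^\top\rangle\|\le C(\rho+n^{-1}+\langle\|\zeta_j\|\rangle)$, so $\|\langle XX^\top\rangle\|\to0$ in every $L^r$. With $\phi=1$, the error in the claim is at most
$$C\rho\,\langle\|X^\top m_j\|\rangle+C\,\|\langle XX^\top\rangle\|^{1/2}\langle\|\zeta_j\|^2t_j^2\rangle^{1/2}=o_{L^4}(\rho).$$

4. Under (V), point 1 gives the bound $Cn^2\rho^2\sigma^2\asymp n\iota$. Under (H), point 3 gives $Cn^2\rho^4\asymp n\iota$. □

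## 3. Reduction to a single network

Variational formulas for Bayes risks are known for low-rank matrix and tensor estimation [7, 14, 18, 24]. They are also known when each sample depends on a fixed number of Gaussian projections of the parameter [3, 4]. Our formula has the same replica-symmetric form, but the likelihood $L$ has neither structure. Moreover, the information in one network has order $\iota$, which may vanish or diverge.

For a law $\mu$ on $\mathcal V_{np}$, let $P_\mu=\int P_M\,\mu(\mathrm dM)$ and
$$z_\mu=\int L(\cdot,M)\,\mu(\mathrm dM),\qquad D(\mu)=\mathrm{KL}(P_\mu\|P_0)=\mathbb E_0[z_\mu\log z_\mu].$$
The functional $D$ is convex and invariant under rotations of $\mu$. Fix $e\in\mathcal V_{np}$, with span $E$. For $Q\in\mathcal Q$, let $\nu_Q$ be the law of $eQ^{1/2}+V(I-Q)^{1/2}$, where $V$ is a uniform $p$-frame in $E^\perp$. Define
$$K_n(Q)=\frac Nn\,D(\nu_Q),\qquad \Psi(Q)=-\frac12\big(\mathrm{Tr}\,Q+\log\det(I-Q)\big).$$
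For a vector $q$, we write $K_n(q)$ and $\Psi(q)$ for the values at $\mathrm{Diag}(q)$.

**Theorem 3.1.** *Assume (V), with any eigenvalue law, or (H). Suppose that $K_n(q)\to K(q)$ on $[0,1]^p$, which always holds along a subsequence. If $K-\Psi$ has a unique maximizer $q^*$ on $[0,1)^p$, then $q^*$ is the optimal overlap.*

*Replacing $N$ by $\lfloor tN\rfloor$ replaces $K$ by $tK$, and the maximizer is then unique for all but countably many $t>0$.*

The proof is in Appendix B. It shows that the information added by one network depends on the current posterior only through the Gram matrix of the posterior mean. This yields a Hamilton-Jacobi equation, which we solve.

To compute $K$, we use the Fisher information of $P_\mu$ with respect to rotations:
$$\Gamma(\mu)=\frac12\,\mathbb E_\mu\big\|\mathbb E_\mu[gM^\top-Mg^\top\mid A]\big\|_F^2\le Cn\iota .\tag{3.1}$$
Here $M\sim\mu$ and $A\sim P_M$. We call a sequence of laws $\mu$ *aligned at* $q$ if $\mu$ is invariant under $SO(E^\perp)$ and $P_EM-B\to0$ in probability, where $B=e\,\mathrm{Diag}(\sqrt{q_j})$.

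**Proposition 3.2.** *Assume (V) or (H).*

1. *If $\mu$ is aligned at $q$, then $\mathbb E[M\mid A,\lambda]-B\to0$ in probability. Moreover, with $\bar g=\mathbb E[X\mid A]S$,*
$$e^\top X=\mathrm{Diag}(\rho_j\sqrt{q_j})+o_{\mathbb P}(\rho)+O_{\mathbb P}(n^{-1/2}),\tag{3.2}$$
$$\Gamma(\mu)=\tfrac12\mathbb E\|\bar gB^\top-B\bar g^\top\|_F^2+o(n\iota).\tag{3.3}$$
2. *Suppose that $\Gamma(\mu)/(n\iota)\to J(q)$ for every $q$ and every sequence aligned at $q$. Then $K_n(q)\to\frac12\int_0^1J(uq)\,\frac{\mathrm du}u$.*

*Proof.* 1. Given $M$, the part of $X$ orthogonal to $M$ is uniformly oriented. So (3.2) follows from Lemma 2.2.

Let $M,M'$ be conditionally independent copies given $X$. Their mutual information satisfies $I(M;M')\le I(M;X)\le C\beta$. Under $\mu\otimes\mu$, the variable $\exp(n\|M_\perp^\top M'_\perp\|_F^2/4)$ has bounded mean by (A2). The entropy inequality gives
$$\mathbb E\big\|\mathbb E[M_\perp M_\perp^\top\mid X]\big\|_F^2=\mathbb E\|M_\perp^\top M'_\perp\|_F^2\le C(1+\beta)/n\to0.$$
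By Jensen's inequality, the same bound holds when conditioning on $A$ or on $(A,\lambda)$. This proves the claim on $\mathbb E[M\mid A,\lambda]$.

Now write $M=B+(P_EM-B)+M_\perp$ in (3.1). By Lemma 2.2.4 and inequality (C.2), the last two terms contribute $o_{L^2}(\sqrt{n\iota})$. This proves (3.3).

2. Let $O_\tau$ be the Brownian motion on $SO(n)$ with generator $\frac1{2n}\sum_{a<b}\partial_{ab}^2$, in the notation of (A1). Let $\mu_\tau$ be the law of $O_\tau M$, where $M\sim\nu_{\mathrm{Diag}(q)}$. The process $O_\tau M$ has drift $-\frac{n-1}{2n}O_\tau M$, and each coordinate has quadratic variation at most $\tau/n$. Hence $\mu_\tau$ is aligned at $e^{-\tau}q$.

The function $O\mapsto z_{\mu_\tau}(OAO^\top)$ solves the heat equation on $SO(n)$. Differentiating its entropy and averaging over $P_0$ gives
$$D(\mu_0)-D(\mu_T)=\frac1{2n}\int_0^T\Gamma(\mu_\tau)\,\mathrm d\tau .$$
Divide by $\iota$ and use bounded convergence. Finally, Lemma C.2, applied to $\mu_T$ and the uniform law, shows that $\limsup_nD(\mu_T)/\iota\to0$ as $T\to\infty$. □

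## 4. Networks with outlying eigenvalues

For a single network, the behavior of the outliers is classical [5]. If $|\lambda_j|>1$, one eigenvalue of $A$ approaches $\lambda_j+1/\lambda_j$. Its unit eigenvector $u_j$ has limiting squared overlap
$$\kappa_j=(1-\lambda_j^{-2})_+$$
with $x_j$. We put $u_j=0$ when $|\lambda_j|<1$. We use two conditions.

- **(G)** Almost surely, $\lambda_j\ne\lambda_k$ for $j\ne k$, and $\lambda_j\lambda_k\ne1$ for all $j,k$.
- **(L)** There are disjoint open sets $U_1,\dots,U_p$ such that $\lambda_j\in(-1,1)\cup U_j$ almost surely.

Condition (G) holds for every law with a density, including the Gaussian law of [16]. Condition (L) says that the position of an outlier reveals its index. It is automatic for $p=1$. Let $\mathsf m(r)=\mathbb E\tanh^2(r+\sqrt rZ)$, with $Z\sim\mathcal N(0,1)$.

**Theorem 4.1.** *Assume (V) and (G). The optimal overlap is as follows.*

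1. *If $\alpha=0$, then $q_j^*=G_j/(1+G_j)$, with $G_j=a_j\mathbb E\kappa_j$.*
2. *If $0<\alpha<\infty$ and (L) holds, then $q_j^*$ is the largest solution in $[0,1)$ of*
$$\frac q{1-q}=\alpha\beta_j\,\mathbb E\big[\kappa_j\,\mathsf m(\beta_j\kappa_jq)\big],$$
*where $\beta_j$ denotes its limit. It is positive if and only if $\alpha\beta_j^2\,\mathbb E\kappa_j^2>1$.*
3. *If $\alpha=\infty$ and $\mathbb E_0\|\mathbb E_0[\kappa_ju_ju_j^\top\mid A]\|_F^2\to\gamma_j$, then $q_j^*=(1-1/(a_j\gamma_j))_+$, read as $0$ if $\gamma_j=0$. Under (L), this convergence holds with $\gamma_j=\mathbb E\kappa_j^2$.*

The equation in point 2 is that of rank-one rectangular matrix estimation [18], with row coefficients $\pm\sqrt{\kappa_j}$.

*Proof.* Let $\mu$ be aligned at $q$. By (G) and (A5), the inverse of $(1+\lambda_j^2)I-\lambda_jA$ on $u_j^\perp$ is $O_{\mathbb P}(1)$. Since $\rho=o(\sigma)$, points 1 and 2 of Lemma 2.2 give
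$$\mathbb E[x_j\mid A,\lambda]=u_j\,\mathbb E[u_j^\top x_j\mid A,\lambda]+o_{L^2}(\sigma).\tag{4.1}$$
Given $(X,\lambda)$, the part of $u_j$ orthogonal to $X$ is uniformly oriented. Hence
$$e^\top u_j=e^\top X\,X^\top u_j+O_{\mathbb P}(n^{-1/2}).\tag{4.2}$$
In particular $B^\top u_j\to0$, so $B^\top\bar g=o_{L^2}(\sqrt{n\iota})$. We have the identity
$$\tfrac12\|\bar gB^\top-B\bar g^\top\|_F^2=\sum_jq_j\|\bar g_j\|^2-\mathrm{Tr}[(B^\top\bar g)^2].\tag{4.3}$$
Thus (3.3) becomes
$$\frac{\Gamma(\mu)}{n\iota}=\sum_j\frac{N\beta_j}n\,q_j\,\mathbb E\|\mathbb E[x_j\mid A]\|^2+o(1).\tag{4.4}$$
Fix $j$ with $q_j>0$.

**The case $\beta\to\infty$.** Let $\Pi_\epsilon$ be the spectral projector of $A$ outside $[-2-\epsilon,2+\epsilon]$. By (3.2) and (4.2),
$$\Pi_\epsilon b_j/(\rho_jq_j)=\Pi_\epsilon x_j+o_{\mathbb P}(1).$$
So $\Pi_\epsilon x_j$ can be estimated consistently from $A$. Letting $\epsilon\to0$ gives $\liminf\mathbb E\|\mathbb E[x_j\mid A]\|^2\ge\mathbb E\kappa_j$. The reverse bound follows from (4.1).

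**The case of bounded $\beta$.** Let $h$ be the density of $X$ under $\mu$, and let $X'=(I-2u_ju_j^\top)X$. This reflection preserves $X^\top AX$. Therefore
$$\mathbb E[u_j^\top x_j\mid A,\lambda]=\mathbb E[u_j^\top x_j\,\vartheta\mid A,\lambda],\qquad\vartheta=\tanh\Big(\frac12\log\frac{h(X)}{h(X')}\Big).$$
Under $\mathbb E_0$, the matrix $X'$ is uniform too. So $\mathbb E\vartheta^2\le8\,\mathbb E_0(\sqrt{h(X)}-1)^2\le C\beta$.

Both $P_EX$ and $P_EX'$ are $O_{\mathbb P}(n^{-1/2})$. Hence some $O\in SO(E^\perp)$ satisfies $OX'_\perp-X_\perp=O_{\mathbb P}(1/n)$. Since $h(X')=h(OX')$, the ratio $h(X')/h(X)$ is the average of $\exp\langle MS,OX'-X\rangle_F$ over the law of $M$ given $X$. The exponent equals
$$\langle BS,X'-X\rangle_F+O_{\mathbb P}(\sqrt\beta)\big(\|P_EM-B\|+n^{-1/2}\big).$$
Using (A5), we obtain
$$\tfrac12\log\big(h(X)/h(X')\big)=s_j(u_j^\top b_j)(u_j^\top x_j)+o_{\mathbb P}(\sqrt\beta).$$
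The variables $\sqrt n\,u_j^\top b_j$ and $\mathbb E[x_j\mid A,\lambda]/\sigma$ are bounded in every $L^r$, and $\vartheta/\sigma$ is bounded in $L^2$. Hence (4.1) yields
$$\mathbb E[x_j\mid A,\lambda]=\sqrt{\kappa_j}\,u_j\tanh(y_j)+o_{L^2}(\sigma),\qquad y_j=s_j\sqrt{\kappa_j}\,u_j^\top b_j.\tag{4.5}$$

Suppose first that $0<\alpha<\infty$ and (L) holds. Then $(\kappa_j,\pm u_j)$ can be estimated consistently from $A$, so (4.5) also holds for $\mathbb E[x_j\mid A]$. For uniform $X$, the matrix $\sqrt nX^\top(M,b_j)$ is asymptotically Gaussian. The von Mises-Fisher tilt shifts $\sqrt n\,x_k^\top b_j$ by $\sqrt{\beta_j}\,q_j\mathbf 1_{k=j}$ in the limit. Choose the sign of $u_j$ so that $u_j^\top x_j\ge0$, and add its uniformly oriented part. Given $\lambda$, the variable $y_j$ then converges in law to $r+\sqrt rZ$, with $r=\beta_j\kappa_jq_j$. Therefore
$$\mathbb E\|\mathbb E[x_j\mid A]\|^2\to\mathbb E[\kappa_j\mathsf m(\beta_j\kappa_jq_j)].$$

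Suppose next that $\alpha=\infty$, so $\beta\to0$. We linearize the hyperbolic tangent in (4.5). By Lemma 2.2.1, the law of $(A,\lambda)$ is within $o(1)$ in total variation of its law for uniform $X$. Fact (A6) and rotation invariance give
$$\beta_j^{-1}\mathbb E\|\mathbb E[x_j\mid A]\|^2=n\,\mathbb E_0\|\mathbb E_0[\kappa_ju_ju_j^\top\mid A]\,b_j\|^2+o(1)\to q_j\gamma_j .$$
Under (L), the matrix $\kappa_ju_ju_j^\top$ can be estimated consistently from $A$, so $\gamma_j=\mathbb E\kappa_j^2$.

**Maximization.** By (4.4) and Proposition 3.2,
$$K(q)-\Psi(q)=\frac12\sum_j\int_0^{q_j}\Big(F_j(u)-\frac u{1-u}\Big)\mathrm du .$$
In the three cases, $F_j(u)$ equals $a_j\mathbb E\kappa_j$, $\alpha\beta_j\mathbb E[\kappa_j\mathsf m(\beta_j\kappa_ju)]$ and $a_j\gamma_ju$ respectively. The function $\mathsf m$ is concave [10], with $\mathsf m(0)=0$ and $\mathsf m'(0)=1$. So $F_j(u)/u$ is nonincreasing in all cases, while $1/(1-u)$ is increasing. The maximizer is thus unique and has the stated value. Theorem 3.1 concludes. □

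## 5. Networks below the spectral threshold

Under (H) there are no outliers, and one network with unknown $M$ cannot be reliably distinguished from pure noise. The likelihood ratio of a subcritical spike has a log-normal limit, driven by the fluctuations of the spectrum. This was proved in [12] for one spike, and in [21] for several spikes in covariance matrices. We show that these fluctuations enter the risk of the whole population.

For $w\in[0,\infty]^p$, consider the observation $Y$ of $\lambda$ that consists of
$$Y_\ell=\frac1{\sqrt{2\ell}}\sum_{k=1}^p\lambda_k^\ell+Z_\ell,\qquad Y_{k\ell}=\sqrt{\frac{w_k}2}\,\lambda_k^\ell+Z_{k\ell}\qquad(\ell\ge1,\ k\le p).\tag{5.1}$$
The noises are independent standard Gaussians, and $w_k=\infty$ means that $\lambda_k$ is revealed. Set
$$\mathcal I_j(w)=\sum_{\ell\ge1}\mathbb E\Big[\mathbb E[\lambda_j^\ell\mid Y]^2\Big].$$

**Theorem 5.1.** *Assume (H). Let $w_k(q)=a_kq_k^2/\alpha$, with $0/0=0$. For every $\alpha\in[0,\infty]$,*
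$$K_n(q)\to K(q)=\frac14\sum_{j=1}^pa_jq_j^2\int_0^1\mathcal I_j\big(u\,w(q)\big)\,\mathrm du.\tag{5.2}$$
*The maximizer of $K-\Psi$, when unique, is the optimal overlap. In each of the following cases it is unique and equals $q_j^*=(1-1/G_j)_+$, read as $0$ if $G_j=0$.*

1. *$\alpha=0$, with $G_j=a_j\,\mathbb E[\lambda_j^2/(1-\lambda_j^2)]$.*
2. *$\alpha=\infty$, with $G_j=a_j\,\mathcal I_j(0)$.*
3. *$\lambda$ is deterministic and $\alpha$ is arbitrary, with $G_j=a_j\lambda_j^2/(1-\lambda_j^2)$.*

We first determine what one network reveals about its eigenvalues.

**Lemma 5.2.** *Assume (H). If $\mu$ is aligned at $q$ and $q_j>0$, then $\sum_{\ell\ge1}\mathbb E\big[\mathbb E[\lambda_j^\ell\mid A]^2\big]\to\mathcal I_j(w(q))$.*

*Proof.* The terms are bounded by $\lambda_0^{2\ell}$, so we may treat each $\ell$ separately.

If $\alpha=0$, then $\rho^2\gg n^{-1/2}$. By (3.2), $b_j^\top Ab_j/(\rho_j^2q_j^2)\to\lambda_j$ in probability, which proves the claim.

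Let $\alpha>0$ and $w=w(q)$. By (3.2), $n^{1/4}e^\top X\to\mathrm{Diag}(w_k^{1/4})$ in probability. We condition $X$ on this difference being smaller than a sequence that tends slowly to zero. By (A6), this does not affect the limit. The law of $X$ remains invariant under $SO(E^\perp)$.

For independent copies $X^1,\dots,X^r$, fact (A2) then has two consequences:

- The matrices $\sqrt nX^{a\top}X^b$, $a<b$, converge with all moments to independent Gaussian matrices with mean $\mathrm{Diag}(\sqrt{w_k})$ and independent entries of variance one.
- $\mathbb E\exp(cn\|X^{1\top}X^2\|_F^2/2)$ is bounded for each $c<1$.

Let $\mathcal L_\lambda$ be the density of $A$ given $\lambda$ with respect to the law of $W$. Gaussian integration gives
$$\mathbb E_W\prod_{a\le r}\mathcal L_{z_a\lambda^a}=\mathbb E\exp\Big(\frac n2\sum_{a<b}z_az_b\sum_{k,l}\lambda^a_k\lambda^b_l\,(x_k^{a\top}x_l^b)^2\Big).\tag{5.3}$$
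Let $\theta(\lambda)$ be the square-summable mean vector in (5.1), and let $\mathcal L^\infty_\lambda=\exp(\langle\theta(\lambda),Z\rangle-\frac12\|\theta(\lambda)\|^2)$. We have
$$\langle\theta(\lambda),\theta(\lambda')\rangle=-\frac12\sum_{k,l}\log(1-\lambda_k\lambda'_l)+\sum_k\frac{w_k}2\,\frac{\lambda_k\lambda_k'}{1-\lambda_k\lambda_k'}.$$
Recall that $\mathbb Ee^{c(m+Z)^2/2}=(1-c)^{-1/2}e^{cm^2/(2-2c)}$ for $c<1$. So each Taylor coefficient of (5.3) in $(z_a)$ converges to the corresponding coefficient of
$$\exp\sum_{a<b}\langle\theta(z_a\lambda^a),\theta(z_b\lambda^b)\rangle=\mathbb E\prod_a\mathcal L^\infty_{z_a\lambda^a}.$$

Write $\mathcal L_{z\lambda}=\sum_dz^dc_d(\lambda)$, where $c_0=1$. We have shown that all mixed moments of the $c_d(\lambda)$ converge to those for $\mathcal L^\infty$. The Taylor coefficients of $\log\mathcal L_{z\lambda}$ are polynomials in the $c_d(\lambda)$, and those of $\log\mathcal L^\infty_{z\lambda}$ are jointly Gaussian. By the method of moments, the former converge jointly in law. So do the $c_d(\lambda)$, which are polynomials in them.

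By (5.3) with $r=2$, the $c_d(\lambda)$ are orthogonal. Also, $\mathbb E_W\mathcal L_{z\lambda}^2\le C$ uniformly in $\lambda$ for a fixed $z\in(1,1/\lambda_0)$. Hence $\sum_{d>d_0}\mathbb E_Wc_d(\lambda)^2\le Cz^{-2d_0}$. It follows that $\mathcal L\to\mathcal L^\infty$ in finite-dimensional distributions.

Let $\Lambda$ be the law of $\lambda$. An integral against $\Lambda$ can be replaced by an average over $r$ independent draws, with an $L^2$ error $O(r^{-1/2})$ that is uniform in $n$. Thus $\int\lambda_j^\ell\mathcal L_\lambda\,\mathrm d\Lambda$ and $\int\mathcal L_\lambda\,\mathrm d\Lambda$ converge jointly in law. Finally,
$$\mathbb E\big[\mathbb E[\lambda_j^\ell\mid A]^2\big]=\mathbb E_W\frac{(\int\lambda_j^\ell\mathcal L_\lambda\,\mathrm d\Lambda)^2}{\int\mathcal L_\lambda\,\mathrm d\Lambda}.$$
The ratio is bounded in $L^2$, so its expectation converges to that of the limit. □

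*Proof of Theorem 5.1.* Let $\mu$ be aligned at $q$. By Lemma 2.2.3 and Proposition 3.2.1,
$$\bar g_j=\beta_j\,\mathbb E[\mathcal R(\lambda_j)\mid A]\,b_j+o_{L^2}(\beta).$$
Let $U_\ell$ be the orthonormal polynomials of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$. Their generating function is $\sum_{\ell\ge0}l^\ell U_\ell(y)=(1+l^2-ly)^{-1}$. On the event $\|A\|\le2+\epsilon_0$, we can write $\mathbb E[\mathcal R(\lambda_j)\mid A]=I+h_j(A)$. The random function $h_j$ lies in a fixed compact subset of $C([-2-\epsilon_0,2+\epsilon_0])$, and
$$\int h_j\,\mathrm d\mu_{\rm sc}=0,\qquad\int h_j^2\,\mathrm d\mu_{\rm sc}=\sum_{\ell\ge1}\mathbb E[\lambda_j^\ell\mid A]^2 .$$

Since $e^\top X\to0$, expanding powers of $A$ and using (A5) gives $e^\top h(A)e\to(\int h\,\mathrm d\mu_{\rm sc})I_p$ for polynomials $h$. By approximation, this holds uniformly over compact sets of continuous functions. We may therefore apply it to $h_j$ and $h_j^2$.

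Subtracting $B\,\mathrm{Diag}(\beta_j)$ from $\bar g$ leaves $\bar gB^\top-B\bar g^\top$ unchanged. After this subtraction, the trace term in (4.3) is negligible. As $\beta_j^2/(n\iota)\to a_j$, equation (3.3) and Lemma 5.2 give
$$J(q)=\sum_ja_jq_j^2\,\mathcal I_j(w(q)).$$
Proposition 3.2.2 and a change of variable yield (5.2). In the three listed cases, $K(q)=\frac14\sum_jG_jq_j^2$, and the maximization is elementary. Theorem 3.1 concludes. □

**Remark 5.3.** The posterior in (5.1) at $w=0$ is equivalent to the prior. So $\mathcal I_j(0)<\mathbb E[\lambda_j^2/(1-\lambda_j^2)]$ unless $\lambda_j$ is deterministic, and the thresholds for $N\ll n$ and $N\gg n$ differ.

For example, let $p=1$ and $\lambda=\pm\lambda_0$ with equal probabilities, so that $\mathbb EA=0$. Then
$$\mathcal I_1(0)=\frac{\lambda_0^4+\lambda_0^2\,\mathsf m\big(\tfrac12\operatorname{artanh}\lambda_0^2\big)}{1-\lambda_0^4}.$$
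The second term comes entirely from the spectral fluctuations $Y_\ell$. As $\lambda_0\to0$, it increases $\mathcal I_1(0)$ by a factor $3/2$.

## 6. Conclusion

For fixed rank, Gaussian orthogonal noise and known nuisance parameters, the minimax risk in scalings (V) and (H) is determined by one network, whenever the variational problem has a unique maximizer. Theorems 4.1 and 5.1 turn this into explicit sample sizes and recovery thresholds on both sides of the spectral threshold.

We have not made $K$ explicit when $N\asymp n$ and the ranges of different outliers overlap. We have also not treated the critical window around $|\lambda_j|=1$, adaptation to unknown concentrations, or efficient computation. On the last point, the two thresholds in Remark 5.3 suggest a computational gap for $N\ll n$, as in [13]. We do not prove one.

## Appendix A. Reminders

**(A1) Functional inequalities** [17]. Let $\xi_{ab}$ generate the unit-speed rotation of the coordinate plane $(a,b)$. On $SO(m)$, set $\partial_{ab}F(O)=\frac{\mathrm d}{\mathrm dt}F(e^{t\xi_{ab}}O)|_{t=0}$ and $|\nabla F|^2=\sum_{a<b}(\partial_{ab}F)^2$. For Haar measure and $m\ge3$, both $\mathrm{Ent}(F^2)$ and $\mathrm{Var}(F)$ are at most $\frac Cm\int|\nabla F|^2$.

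**(A2) Uniform frames** [9]. For uniform $X$ and $n\ge2p+2$, the matrix $c=e^\top X$ has density proportional to $\det(I-c^\top c)^{(n-2p-1)/2}$ on $\{\|c\|<1\}$. Hence $\mathbb E\exp(an\|c\|_F^2/2)$ is bounded for each $a<1$. For finitely many independent uniform frames, the matrices $\sqrt nX^{a\top}X^b$, $a<b$, converge to independent standard Gaussian matrices.

**(A3) Horizontal paths** [19]. Any $M,M'\in\mathcal V_{np}$ with $n>2p$ are joined by a Lipschitz path $(M_t)_{t\in[0,1]}$ such that $M_t^\top\dot M_t=0$ and $\|\dot M_t\|_F^2\le C_p\|M-M'\|_F$. Indeed, both lie in a copy of the compact connected manifold $\mathcal V_{2p+1,p}$. There the directions $\{v:M^\top v=0\}$ and their first brackets span the tangent space, so the ball-box theorem applies.

**(A4) Gaussian channels** ([22], [7, Section 2]). Let $M$ have any law on $\mathcal V_{np}$. For $R\succeq0$, observe $\mathcal Y_R=\sqrt nMR^{1/2}+Z$, with $Z$ standard Gaussian. Independent observations at $R$ and $R'$ are equivalent to one at $R+R'$. Let $\bar M$ be the posterior mean, and let $\Sigma$ be the $np\times np$ posterior covariance. Then $I(M;\mathcal Y_R)$ is concave in $R$, with gradient $\frac n2(I_p-\mathbb E\bar M^\top\bar M)$. The derivative of $\mathbb E\|\bar M\|_F^2$ in the direction $I_p$ is $n\mathbb E\|\Sigma\|_F^2$.

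For uniform $M$, we have $n^{-1}I(M;\mathcal Y_R)\to\frac12\log\det(I+R)$. Indeed, $\sqrt nM$ is within $O(1)$ of a standard Gaussian matrix in quadratic Wasserstein distance, so by [23] the two output entropies differ by $O(\sqrt n)$.

**(A5) Spiked matrices** [5]. Fix $\lambda$ and $X$. For each $|\lambda_j|>1$, one eigenvalue of $A$ converges in probability to $\lambda_j+1/\lambda_j$. If these $\lambda_j$ are distinct, then $(u_j^\top x_k)^2\to\kappa_j\mathbf 1_{j=k}$. All other eigenvalues lie in $[-2-o_{\mathbb P}(1),2+o_{\mathbb P}(1)]$.

Under (H), Gaussian concentration then gives $\mathbb P(\|A\|>2+\epsilon_0)\le Ce^{-n/C}$. For unit vectors $v,v'$ independent of $W$, the semicircle law and rotation invariance give $v^\top W^rv'-v^\top v'\int y^r\mathrm d\mu_{\rm sc}\to0$ in probability.

**(A6) Change of law.** Suppose that two laws of $(A,\xi)$ are $o(1)$ apart in total variation, and that $\xi$ is bounded in $L^4$ under both. Then the two values of $\mathbb E\|\mathbb E[\xi\mid A]\|^2$ differ by $o(1)$. To see this, truncate $\xi$ and write the quantity as $\sup_\phi\mathbb E[2\xi^\top\phi(A)-\|\phi(A)\|^2]$, over functions $\phi$ bounded by the truncation level.

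## Appendix B. Proof of the reduction to a single network

The use of Hamilton-Jacobi equations in inference follows Mourrat [20] and Chen, Mourrat and Xia [7]. Monotonicity of the gradient is also central in [7, 24]. The argument of [7] uses joint convexity in all variables. In its place we use Lemma C.4.

It suffices to prove the result along a further subsequence of any subsequence. By Lemma C.4, we may assume that $K_n\to K$ uniformly on $\mathcal Q$.

**Part A. Adding one network.** Let $M$ be uniform. Observe $A_1,\dots,A_i$ together with $\mathcal Y_R$ from (A4). Let $\mu_{i,R}$, $\bar M_{i,R}$ and $\Sigma_{i,R}$ be the posterior law, mean and covariance. Define
$$\mathcal Z_{i,R}=\int\prod_{l\le i}L(A_l,m)\,e^{\sqrt n\langle\mathcal Y_R,mR^{1/2}\rangle_F-\frac n2\mathrm{Tr}R}\,[\mathrm dm],$$
$$\Phi(i,R)=\tfrac1n\mathbb E\log\mathcal Z_{i,R},\qquad \mathsf Q(i,R)=\mathbb E\bar M_{i,R}^\top\bar M_{i,R}.$$
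By (A4), $\Phi$ is convex in $R$ with gradient $\mathsf Q/2$. By conditional Jensen, $\mathsf Q$ is nondecreasing in both arguments. Moreover,
$$N\big(\Phi(i+1,R)-\Phi(i,R)\big)=\iota^{-1}\,\mathbb ED(\mu_{i,R}),\tag{B.1}$$
and this is bounded by Lemma C.1.

Let $\epsilon_n=\min(n,N)^{-1/2}$. For bounded $i/N$ and $R$, we claim that
$$\mathrm{Var}(n^{-1}\log\mathcal Z_{i,R})\le C\epsilon_n^2.\tag{B.2}$$
By equivariance, the law of $\mathcal Z_{i,R}$ given $M$ does not depend on $M$. So we may condition on $M$ and apply the Efron-Stein inequality. Removing $A_l$ changes $\log\mathcal Z_{i,R}$ by $\log z_\mu(A_l)$, where $\mu$ is the posterior without $A_l$. By Lemma C.1, its second moment is at most $C(\iota+\iota^2)$. The noise in $\mathcal Y_R$ contributes at most $n\mathrm{Tr}R$, by the Gaussian Poincaré inequality. This proves (B.2).

Fix $\delta\in(0,1)$ and set $\omega=\mathrm{Tr}\,\mathsf Q(i+1,R+\delta I)-\mathrm{Tr}\,\mathsf Q(i,R)$. For $i'\in\{i,i+1\}$,
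$$\mathbb E\|\Sigma_{i',R}\|\le\omega+\sqrt{p/(n\delta)},\qquad \mathbb E\|\bar M_{i,R}^\top\bar M_{i,R}-\mathsf Q(i,R)\|\le C(\sqrt\omega+\epsilon_n/\delta).\tag{B.3}$$

For the first bound, the law of total covariance gives $\mathbb E\|\Sigma_{i',R}\|\le\mathbb E\|\Sigma_{i',R+sI}\|+\omega$ for $s\le\delta$. By (A4), $\int_0^\delta n\mathbb E\|\Sigma_{i',R+sI}\|_F^2\,\mathrm ds\le p$. Averaging over $s$ proves the bound.

For the second, let $0\preceq H\preceq I$, and observe in addition a Brownian motion with drift $\sqrt nMH^{1/2}$. Let $\bar M_s$ be the posterior mean at time $s$. By Girsanov's formula,
$$\log\mathcal Z_{i,R+\delta H}-\log\mathcal Z_{i,R}=\frac n2\int_0^\delta\langle\bar M_s^\top\bar M_s,H\rangle_F\,\mathrm ds+\mathcal M_\delta,$$
where $\mathcal M$ is a martingale with $\mathbb E\mathcal M_\delta^2\le pn\delta$. By (B.2), the time average of $\langle\bar M_s^\top\bar M_s,H\rangle_F$ has standard deviation at most $C\epsilon_n/\delta$. Also $\mathbb E\|\bar M_s-\bar M_0\|_F^2\le\omega$. Finitely many such $H$ span the symmetric matrices, so (B.3) follows.

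Now apply Lemma C.3 to $\mu_{i,R}$, with a $p$-dimensional space $E$ containing the columns of $\bar M_{i,R}$. The conditional matrix in that lemma has norm at most
$$p\|\Sigma_{i+1,R}\|+\|\bar M_{i+1,R}-\bar M_{i,R}\|_F^2.\tag{B.4}$$
Under $\mu_{i,R}$, the mean of $\|P_EM-\bar M_{i,R}\|_F^2$ is at most $p^2\|\Sigma_{i,R}\|$. The matrix square root is $\frac12$-Hölder. So the averaged law $\mu_{i,R}^E$ is within Wasserstein distance $C\|\Sigma_{i,R}\|^{1/4}$ of a rotation of $\nu_Q$, where $Q=\bar M_{i,R}^\top\bar M_{i,R}$. Combining Lemmas C.2–C.4 with (B.1) and (B.3) gives
$$\big|N(\Phi(i+1,R)-\Phi(i,R))-K_n(\mathsf Q(i,R))\big|\le C(\omega+\epsilon_n/\delta)^{1/8}.\tag{B.5}$$

**Part B. The limit equation.** Along a subsequence, $\Phi(\lfloor tN\rfloor,R)$ converges locally uniformly to a Lipschitz function $f(t,R)$ that is convex in $R$. By (A4),
$$f(0,R)=\tfrac12\big(\mathrm{Tr}R-\log\det(I+R)\big).$$

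For $R\succ0$, call $(t,R)$ *regular* if $s\mapsto f(t,R+sI)$ is differentiable at $0$. For fixed $t$, each line in the direction $I$ has at most countably many other points. At a regular point, with $i=\lfloor tN\rfloor$, convexity gives
$$\lim_{\delta\to0}\limsup_n\ \mathrm{Tr}\big[\mathsf Q(i+1,R+\delta I)-\mathsf Q(i,R-\delta I)\big]=0.$$
By monotonicity, this trace bounds $\omega$. It also bounds the oscillation of $\mathsf Q(i,\cdot)$ on the ball of radius $\delta$ around $R$. Hence $f(t,\cdot)$ is differentiable at $R$, and $\mathsf Q(i,R)\to2\nabla f(t,R)$. The left sides of (B.3) and (B.5) tend to zero there.

Set $f_\epsilon(t,R)=\int_1^2f(t,R+\epsilon sI)\,\mathrm ds$. Summing (B.5) over $i$ and using bounded convergence gives, for all $R\succeq0$ and $t<t'$,
$$f_\epsilon(t',R)-f_\epsilon(t,R)=\int_t^{t'}\!\!\int_1^2K\big(2\nabla f(\tau,R+\epsilon sI)\big)\,\mathrm ds\,\mathrm d\tau.\tag{B.6}$$

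**Part C. Solving the equation.** We show that $f$ is given by the Hopf formula
$$v(t,R)=\max_{Q\in\mathcal Q}\Big\{\tfrac12\langle Q,R\rangle_F+tK(Q)-\Psi(Q)\Big\}.$$
A direct computation gives $v(0,R)=f(0,R)$ for $R\succeq0$. Fix $T,\eta>0$. Since $K$ is continuous and nondecreasing on the compact set $\mathcal Q$, all small $\eta'>0$ satisfy
$$Q,Q'\in\mathcal Q,\quad Q'\preceq Q+2\eta'I\quad\Longrightarrow\quad K(Q')\le K(Q)+\eta/4.\tag{B.7}$$

*Lower bound.* The function $f_\epsilon$ is convex and differentiable in $R$ near $\{R\succeq0\}$, so its gradient is jointly continuous. The map $s\mapsto\nabla f(\tau,R+\epsilon sI)$ is nondecreasing. By Lemma C.4, the inner integral in (B.6) is at least $K(2\nabla f_\epsilon(\tau,R))$.

Fix $Q$ with $\Psi(Q)<\infty$. The function
$$f_\epsilon(t,R)-\tfrac12\langle Q,R\rangle_F-tK(Q)+\eta t+\eta'\mathrm{Tr}R$$
attains its minimum on $[0,T]\times\{R\succeq0\}$. At a minimum point, $Q\preceq2\nabla f_\epsilon+2\eta'I$. If $t>0$ there, the left difference quotient in $t$ gives $K(2\nabla f_\epsilon)\le K(Q)-\eta$, which contradicts (B.7). So the minimum is attained at $t=0$, where the function is at least $-\Psi(Q)$. Letting $\eta',\eta,\epsilon\to0$ proves $f\ge v$.

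*Upper bound.* The function $v$ is Lipschitz and is defined for all real $t$ and symmetric $R$. Let $v_\epsilon$ be its mollification at scale $\epsilon$. The pair $(\partial_tv_\epsilon,2\nabla v_\epsilon)$ at $(t,R)$ is an average $(\bar K,\bar Q)$ of pairs $(K(Q),Q)$, where each $Q$ attains $v(t,R)$ up to $C\epsilon$. By convexity of $\Psi$,
$$v(t,R)-C\epsilon\le\tfrac12\langle\bar Q,R\rangle_F+t\bar K-\Psi(\bar Q)\le v(t,R)+t\big(\bar K-K(\bar Q)\big).$$
Thus $\partial_tv_\epsilon\ge K(\bar Q)-C\epsilon/t$ for $t>0$.

Fix $t_0>0$, and take $\epsilon$ with $C\epsilon/t_0<\eta/4$. Since $f-v$ is bounded for $t\le T$, the function $f-v_\epsilon-\eta t-\eta'\mathrm{Tr}R$ attains its maximum on $[t_0,T]\times\{R\succeq\epsilon I\}$. At a maximum point, every subgradient $P$ of $f(t,\cdot)$ satisfies $2P\in\mathcal Q$ and $2P\preceq\bar Q+2\eta'I$. By upper semicontinuity of subdifferentials and (B.7), we have $K(2\nabla f)\le K(\bar Q)+\eta/2$ at all nearby regular points.

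Suppose that $t>t_0$ at this point. Letting the averaging scale in (B.6) tend to zero, we see that the left difference quotients of $f$ in $t$ are eventually at most $K(\bar Q)+\eta/2$. Maximality requires their lower limit to be at least $\partial_tv_\epsilon+\eta>K(\bar Q)+3\eta/4$. This is a contradiction. So the maximum is attained at $t_0$, where $f-v_\epsilon\le C(t_0+\epsilon)$. Letting the parameters tend to zero proves $f\le v$.

**Part D. The bound for all estimators.** At a regular point $(t,\epsilon I)$, the matrix $Q_\epsilon(t)=2\nabla f(t,\epsilon I)$ is the maximizer in $v(t,\epsilon I)$. It is diagonal, because changing the sign of a column of $M$ preserves the prior and $L$, so that $\mathsf Q(i,\epsilon I)$ is diagonal. As $\epsilon\downarrow0$, it decreases to a diagonal maximizer $Q_+(t)$ in $v(t,0)$.

Hence $v(t,0)$ is also the maximum over diagonal matrices. By the uniqueness assumption, $Q_+(1)=Q^*:=\mathrm{Diag}(q^*)$. By the envelope theorem, $\partial_tv(1,0)=K(Q^*)$.

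Let $\hat P$ be any estimator. Take $(1,\epsilon I)$ regular, and let $\bar M=\bar M_{N,\epsilon I}$. By Part B,
$$\mathbb E\|\hat P(M-\bar M)\|_F^2\le p^2\,\mathbb E\|\Sigma_{N,\epsilon I}\|\to0,$$
and $\bar M^\top\hat P\bar M\preceq\bar M^\top\bar M\to Q_\epsilon(1)$ in probability. Letting $\epsilon\to0$ proves point 1 of Definition 2.1.

For the last assertion of the theorem, let $Q$ be any maximizer in $v(t,0)$. For $0\preceq H\preceq\epsilon I$, monotonicity of $\mathsf Q$ gives
$$\tfrac12\langle Q,H\rangle_F\le f(t,H)-f(t,0)\le\tfrac12\langle Q_\epsilon(t),H\rangle_F.$$
So $Q\preceq Q_+(t)$. The convex function $v(\cdot,0)$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $K$, and hence of $\Psi$. Since $\Psi$ is strictly increasing for $\preceq$, we get $Q=Q_+(t)$.

**Part E. Attaining the bound without side information.** Fix $\eta\in(0,1)$. Draw an integer $i$ uniformly in $[(1-\eta)N,N)$, and draw $r$ uniformly in $[0,1/(n\epsilon_n)]$. Expectations below include these draws. Let $\mu=\mu_{i,rI}$ and $\mu_0=\mu_{i,0}$, and let $E$ be a $p$-dimensional space containing the columns of $\bar M_{i,rI}$. We have three estimates:
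$$\liminf_n\iota^{-1}\mathbb ED(\mu)\ge\frac{v(1,0)-v(1-\eta,0)}\eta,\tag{B.8}$$
$$\mathbb E[D(\mu)-D(\mu^E)]=o(\iota),\qquad\mathbb E\,\mathrm{KL}(P_\mu\|P_{\mu_0})=o(\min(1,\iota)).\tag{B.9}$$

The first follows from $\mathbb ED(\mu)\ge\mathbb ED(\mu_0)$ and (B.1). For the second, averaging over $r$ gives $\mathbb E\|\Sigma_{i+1,rI}\|_F^2\le p\epsilon_n$ by (A4). Averaging over $i$ bounds the mean of the last term of (B.4) by $C/(\eta N)$. Lemma C.3 then applies. The third quantity is the average of $I(\mathcal Y_{rI};A_{i+1}\mid A_1,\dots,A_i)$. By the chain rule, the sum of these terms over $i$ is at most $I(\mathcal Y_{rI};M)\le p/\epsilon_n$.

Let $w=z_{\mu^E}$ and $w'=(1-\eta)w+\eta$. Both are probability densities invariant under $SO(E^\perp)$. Gibbs' inequality and concavity of the logarithm give
$$D(\mu_0^E)\ge\mathbb E_0[z_{\mu_0}\log w'],\qquad\mathbb E_0[z_\mu\log w']\ge(1-\eta)D(\mu^E).$$

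With $\varphi$ from Lemma C.1, we have $z\log^2w'\le8\eta^{-2}(\varphi(z)+\varphi(w))$ for all $z\ge0$. For $w\ge1$, compare with $\max(z,w)$. For $w<1$, use $|\log w'|\le2(1-\sqrt w)/\eta$ and $z\le2+2(\sqrt z-1)^2$. The squared Hellinger distance is at most the Kullback-Leibler divergence, so Cauchy-Schwarz and Lemma C.1 yield
$$\big|\mathbb E_0[(z_\mu-z_{\mu_0})\log w']\big|\le C\eta^{-1}\sqrt{(\iota+\iota^2)\,\mathrm{KL}(P_\mu\|P_{\mu_0})}.$$
By (B.9), this has mean $o(\iota)$. Finally, convexity of $D$ gives
$$D(\mu_0^E)\le\iota\int K_n(m^\top P_Em)\,\mu_0(\mathrm dm).$$

Define an estimator as follows. Simulate $\mathcal Y_{rI}$ from its conditional law given $A_1,\dots,A_i$, compute the resulting space $E$, and output $\hat P=P_E$. Given $A_1,\dots,A_i$, the true $M$ has law $\mu_0$ and is independent of this simulation. So $\hat Q=M^\top\hat PM$ satisfies
$$\liminf_n\mathbb EK(\hat Q)\ge(1-\eta)\,\frac{v(1,0)-v(1-\eta,0)}\eta .$$
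Letting $\eta$ tend slowly to zero gives estimators with $\liminf\mathbb EK(\hat Q)\ge K(Q^*)$.

By Part D, any limit in law $Q$ of $\hat Q$ satisfies $Q\preceq Q^*$. Hence $K(Q)=K(Q^*)$ almost surely. As $Q^*$ is a maximizer, $\Psi(Q)\ge\Psi(Q^*)$, which forces $Q=Q^*$. The Bayes estimator maximizes $\mathbb E\,\mathrm{Tr}\,\hat Q$ and also obeys Part D. It therefore satisfies $\hat Q\to Q^*$ as well. □

## Appendix C. Lemmas

These lemmas use the equivariance of $L$ and the score bound of Lemma 2.2.4.

**Lemma C.1** (Moments of the likelihood ratio). *Let $\varphi(z)=(\sqrt z-1)^2+z\log_+^2z$. For every $\mu$,*
$$D(\mu)\le C\iota,\qquad\mathbb E_0[z_\mu\log^2z_\mu]\le4\,\mathbb E_0\varphi(z_\mu)\le C(\iota+\iota^2).$$

*Proof.* We have $z\log^2z\le4\varphi(z)$, and $\varphi$ is convex. By Jensen's inequality and equivariance, it suffices to bound the corresponding integrals of $L(A,M)$ under $P_0\otimes[\mathrm dM]$.

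Fix $A$. Write $\mathbb E_A$ for integration against the probability measure $L(A,M)[\mathrm dM]$, and set $\mathsf s=\|g\|_F^2/n$. By (A1),
$$\int(L\log L-L+1)\,[\mathrm dM]\le C\,\mathbb E_A\mathsf s.\tag{C.1}$$
This proves the first bound. With $y=(\log L-1)_+$, it also gives $\mathbb E_A[(1+y)\mathbf 1_{y>0}]\le C\mathbb E_A\mathsf s$.

Let $\chi=y/\sqrt{1+y}$, and apply (A1) to $F=\sqrt L\,\chi$. We have $\chi^2\le y$, $\chi^2\log L=y^2$, $\chi^2\log\chi^2\ge-\mathbf 1_{y>0}$ and $|\nabla F|^2\le Cn\,\mathsf sL(1+y)$. Therefore
$$\mathbb E_Ay^2\le\mathbb E_A\mathbf 1_{y>0}+(\mathbb E_Ay)^2+C\,\mathbb E_A[\mathsf s(1+y)].$$
Young's inequality gives $\mathbb E_Ay^2\le C\mathbb E_A[\mathsf s+\mathsf s^2]$. Since $\varphi(L)\le C(L\log L-L+1)+2Ly^2$, averaging over $A$ concludes. □

**Lemma C.2** (Continuity). *Let $\mathcal W_1$ be the Wasserstein distance for the Frobenius norm. Then $|D(\mu)-D(\mu')|\le C\iota\,\mathcal W_1(\mu,\mu')^{1/2}$.*

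*Proof.* For fixed $n$, $D$ is weakly continuous, so we may assume finite supports. Couple $M$ and $M'$ optimally, and join them by the path of (A3). Let $\mu_t$ be the law of $M_t$, and let $A\sim P_{M_t}$. For almost every $t$,
$$\frac{\mathrm d}{\mathrm dt}D(\mu_t)=\mathbb E\big[\langle g(A,M_t),\dot M_t\rangle_F\,\log z_{\mu_t}(A)\big].$$
We may replace $A$ by $OAO^\top$, where $O$ is uniform among the rotations fixing $M_t$. This replaces $g$ by $Og$.

Since $M_t^\top\dot M_t=0$, the variable $\langle Og,\dot M_t\rangle_F$ is centered in $O$. Its variance is at most $\|g\|_F^2\|\dot M_t\|_F^2/(n-p)$. By (A1), the variance in $O$ of $\log z_{\mu_t}(OAO^\top)$ has mean at most $C\Gamma(\mu_t)/n\le C\iota$. Cauchy-Schwarz bounds the derivative by $C\iota(\mathbb E\|\dot M_t\|_F^2)^{1/2}$, and (A3) concludes. □

**Lemma C.3** (Symmetrization). *Let $E$ have dimension $p$, and let $\mu^E$ be the average of $\mu$ over $SO(E^\perp)$. Then*
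$$0\le D(\mu)-D(\mu^E)\le C\iota\,\Big(\mathbb E_\mu\big\|\mathbb E_\mu[M_\perp M_\perp^\top\mid A]\big\|\Big)^{1/2}.$$

*Proof.* The difference is the mean under $P_0$ of the entropy of $O\mapsto z_\mu(OAO^\top)$ on $SO(E^\perp)$. A generator $\xi$ of this group satisfies $\xi M=\xi M_\perp$. By (A1), the difference is therefore at most $\frac Cn\mathbb E_\mu\|\mathbb E_\mu[gM_\perp^\top\mid A]\|_F^2$. Testing against matrices of unit Frobenius norm and applying Cauchy-Schwarz gives
$$\big\|\mathbb E_\mu[gM_\perp^\top\mid A]\big\|_F^2\le\mathbb E_\mu[\|g\|_F^2\mid A]\ \big\|\mathbb E_\mu[M_\perp M_\perp^\top\mid A]\big\|.\tag{C.2}$$
The last norm is at most one. A second application of Cauchy-Schwarz and Lemma 2.2.4 conclude. □

**Lemma C.4** (Shape of $K$). *The functions $K_n$ are uniformly bounded and uniformly $\frac14$-Hölder on $\mathcal Q$. Every limit $K$ is nondecreasing. For every nondecreasing path $Q:[0,1]\to\mathcal Q$, it satisfies*
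$$\int_0^1K(Q(s))\,\mathrm ds\ge K\Big(\int_0^1Q(s)\,\mathrm ds\Big).$$

*Proof.* The first claim follows from Lemmas C.1 and C.2.

Let $V,V'$ be independent $n\times p$ matrices with independent centered Gaussian rows, of covariances $Q/n$ and $(I-Q)/n$. Let $M$ be the polar factor of $V+V'$, which is uniform, and let $A\sim P_M$. The law of $M$ given $V$ is within $o_{\mathbb P}(1)$ of a rotation of $\nu_Q$ in $\mathcal W_1$. By Lemma C.2,
$$\iota^{-1}I(V;A)=K_n(Q)+o(1).$$

Let $H\succeq0$ with $Q+2H\preceq I$. Split off from $V'$ two independent summands $V_1,V_2$ with row covariance $H/n$. The increments of the mutual information from $Q$ to $Q+H$, and from $Q+H$ to $Q+2H$, are $I(V_2;A\mid V)$ and $I(V_2;A\mid V,V_1)$. Both are nonnegative. The second is at least the first, because $V_1$ is independent of $(V,V_2)$. So $K$ is nondecreasing, and convex on every segment with a positive semidefinite direction.

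Finally, let $Q_1\preceq\dots\preceq Q_r$. The average of the first $r-1$ matrices is $\preceq Q_r$, so Jensen's inequality for this chain follows by induction. Riemann sums give the integral form. This last step is a matrix version of Brunk's inequality [6]. □
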